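# ON THE COMPLEXITY OF SECONDARY REDUCTIONS FOR DISTRIBUTION ESTIMATION UNDER INTERVAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

## Summary

Finding the exact support of the nonparametric maximum likelihood estimator from interval censored observations is shown to be equivalent, in the worst case and under polynomial time Turing reductions, to PosSLP. This is the problem of deciding whether an integer given by an arithmetic circuit is positive. The same holds for locating the median of the estimator. Approximating the estimator is equivalent, up to logarithmic factors, to finding optimal prices in a minimum cost flow problem, and with a recent flow algorithm it takes nearly linear expected time. After a small random perturbation of the case weights, that time also suffices, with high probability, to find the exact support for the perturbed weights.

*Key words and phrases.* Interval censoring, nonparametric maximum likelihood, convex minorant, PosSLP, minimum cost flow.

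## 1 Introduction

For current status data, the nonparametric maximum likelihood estimator (NPMLE) of a distribution is found exactly by pooling adjacent violators (Ayer et al., 1955). For general interval censored data, Peto (1973) and Turnbull (1976) found a list of intervals outside which the NPMLE has no mass, and Turnbull computed the masses by iteration. Groeneboom's convex minorant algorithm is another iteration (see Groeneboom and Wellner, 1992). Aragón and Eberly (1991) studied its local convergence and proposed damping it. Jongbloed (1998) and Wellner and Zhan (1997) proved global convergence of modified versions. Gentleman and Geyer (1994) and Groeneboom, Jongbloed and Wellner (2008) used the Kuhn–Tucker conditions to check or search for the support. These results leave open how much work the estimator inherently requires.

The estimation problem is as follows. Subject $i$ is examined at times $T_i\le U_i$, and we learn which of $[0,T_i]$, $(T_i,U_i]$, $(U_i,\infty)$ contains its event time. The NPMLE maximizes the product of the probabilities of the $n$ observed intervals. The order of the endpoints alone forces many values of the distribution function to coincide. Aragón and Eberly call these *primary reductions*. What remains is to maximize

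$$\psi(x)=\sum_{e=(i,j)\in E}c_e\ln(x_j-x_i)\quad\text{over}\quad R=\{0=x_0\le x_1\le\cdots\le x_r\le x_{r+1}=1\}.\tag{1}$$

Here $E$ is a set of $m$ pairs $i<j$, called edges, and the $c_e$ are positive integers with sum $n$. The maximizer $x^*$ is unique, and $p_j^*=x_j^*-x_{j-1}^*$ is the mass of the $j$th Turnbull interval.

Usually further variables coincide at $x^*$. These are the *secondary reductions*, and finding them amounts to finding the support of the NPMLE. Aragón and Eberly suspected that predicting them is intractable, and they left them to be discovered by the iteration. We consider three questions.

- **(Q1)** Is a secondary reduction required, that is, is $\psi'(x^*)\ne0$?
- **(Q2)** For a given $j$, is $p_j^*=0$?
- **(Q3)** Which interval contains the median, that is, what is the first $j$ with $x_j^*\ge1/2$?

A *straight-line program* starts from $1$ and at each step adds, subtracts or multiplies two earlier numbers. PosSLP asks whether its last number is positive. Allender et al. (2009) proved that a decision problem on binary inputs reduces to PosSLP in polynomial time if and only if it can be solved by polynomially many exact rational operations and comparisons, however long the numbers become. Comparing a sum of square roots with an integer is one such problem, and no polynomial time algorithm is known for it. Under a conjecture on radicals of polynomials, a polynomial time algorithm for PosSLP would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Bürgisser and Jindal, 2023).

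Our main result is that *each of (Q1), (Q2) and (Q3) is polynomial time Turing equivalent to PosSLP* (Theorems 4 and 10). So the suspicion of Aragón and Eberly is correct in the worst case exactly when PosSLP has no polynomial time algorithm, which is not known unconditionally. The hardness holds for samples without ties, with at most one secondary reduction, and with a Newton–Jacobi matrix of spectral radius at most $1/2$.

The closest results we know are the PosSLP-hardness of semidefinite feasibility (Tarasov and Vyalyi, 2008) and of monotone polynomial equations (Etessami and Yannakakis, 2009). In those problems a square or a product can be written down as a constraint. In (1) the constraints only order the variables, and every term acts on both of its variables. We obtain squares from second order effects on very small numbers, an idea used for constraint systems by Miltzow and Schmiermann (2021). The main work is to cancel the first order effects and the feedback between variables.

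Section 2 describes the reduced problem, and section 3 proves hardness. Section 4 shows that approximating $x^*$ is equivalent, up to logarithmic factors, to the dual of minimum cost flow. Section 5 gives an exact algorithm, which completes the main result, and treats randomly perturbed weights.

## 2 Reductions

After the primary reductions, each index $1,\dots,r$ is the left end of some edge and the right end of another. We call any function (1) with this property *reduced*, and we assume $r\ge1$. Note that $r+1\le m\le n$. A term with $1\le i<j\le r$ is a *linking term*.

Every reduced function comes from a sample of size $n$ without ties. For each edge $e=(i,j)$ take $c_e$ observations with left endpoints in $(i,i+1/3)$ and right endpoints in $(j-1/3,j)$, all distinct. Make them left censored if $i=0$ and right censored if $j=r+1$. (An edge $(0,r+1)$ contributes nothing and may be dropped.) The primary reductions merge exactly the endpoints near each integer.

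**EXAMPLE 1.** Let

$$\psi=\ln x_1+\ln(1-x_1)+\ln(x_2-x_1)+\ln x_2+2\ln(1-x_2)+a\ln x_3+b\ln(1-x_3).$$

Its critical point is $\big((17-\sqrt{73})/36,\ (19+\sqrt{73})/48,\ a/(a+b)\big)$. A secondary reduction is required exactly when $a/(a+b)<(19+\sqrt{73})/48$. Thus one linking term already leads to a comparison with an irrational number.

We write $\Delta_ex=x_j-x_i$ for $e=(i,j)$. We say that $e$ *covers* $l$ if $i<l\le j$, and we put $p(e)=p_{i+1}+\cdots+p_j$. The maximum norm and its operator norm are denoted by $\|\cdot\|$, and the Euclidean norm by $|\cdot|$. The maximal domain $R_{\max}$ is the set where all $\Delta_ex>0$. It lies in $(0,1)^r$, and $\psi\to-\infty$ at its boundary.

**Lemma 1** *Let $\psi$ be reduced, with real coefficients $c_e\ge1$ of sum $n$.*

*(a) If $u_0=0$ and $v_j=u_j-u_{j-1}$ for $1\le j\le r+1$, then*

$$\|u\|^2\le m\sum_e(\Delta_eu)^2,\qquad |v|^2\le4m^2\sum_ev(e)^2.$$

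*Consequently $-u^T\psi''(x)u\ge\|u\|^2/m$ for $x\in R_{\max}$ and $u\in\mathbb R^r$, and $\|x-x^*\|^2\le2m[\psi(x^*)-\psi(x)]$ for $x\in R$.*

*(b) The vector $p^*$ is the unique minimizer of $g(p)=n\sum_jp_j-\sum_ec_e\ln p(e)$ over $p\ge0$. With $f_e^*=c_e/p^*(e)$, it is the unique solution of*

$$f_e\,p(e)=c_e,\qquad p_j\ge0,\qquad s_j:=n-\sum_{e\text{ covers }j}f_e\ge0,\qquad p_js_j=0.\tag{2}$$

*In particular $f_e^*\le n$ and $p^*(e)\ge1/n$.*

**Proof.** Following edges to the left joins any index to $0$ by at most $m$ edges. The Cauchy–Schwarz inequality gives the first bound, and $|v_j|\le2\|u\|$ gives the second. The rest of (a) follows from $-u^T\psi''u=\sum c_e(\Delta_eu)^2/(\Delta_ex)^2$, where $u_{r+1}=0$, and from Taylor's formula.

If $p$ is the mass vector of $x\in R$, then $g(tp)=nt-n\ln t-\psi(x)$, which is least at $t=1$. Finally, (2) is the Kuhn–Tucker system of the convex function $g$. □

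We will need to build functions with a prescribed critical point. For this purpose we rescale $[0,1]$ to $[-N,N]$ and give each variable $x_v$ an integer *base position* $\xi_v$. The *conductance* of a term $c\ln|x_v-x_{v'}|$ is $c/(\xi_v-\xi_{v'})^2$. (See Abrams and Kenyon, 2017, for this electrical reading.)

Suppose linking terms with positive integer coefficients have been chosen between variables with different base positions, and that their sum has integer partial derivatives $I_v$ at $\xi$. Take an integer $N\ge4+2\max_v(|\xi_v|+|I_v|)$. For $G\ge1$ with $2G$ an integer, the *anchor of conductance $G$* at $v$ is

$$G_-(N+\xi_v)^2\ln(N+x_v)+G_+(N-\xi_v)^2\ln(N-x_v),\qquad G_\pm=\frac G2\pm\frac{G\xi_v+I_v}{2N}.\tag{3}$$

Its first and second derivatives at $\xi_v$ are $-I_v$ and $-G$. Since $G_\pm\ge G/4$, its two coefficients are at least $1$. They become integers on multiplication by $4N$. If every variable with $I_v\ne0$ is anchored, then $\xi$ is a critical point of the total.

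## 3 Hardness of Secondary Reductions

Numbers will be stored in *pairs*. A pair $P$ consists of two variables $P^+,P^-$ with the same base position. Its *signal* and its *pair derivative* are

$$\zeta_P=\tfrac12(P^+-P^-),\qquad \partial_P=\tfrac12\Big(\frac{\partial}{\partial P^+}-\frac{\partial}{\partial P^-}\Big).$$

Suppose the variables concerned are within a small distance $\delta$ of their base positions. We write $\theta$ for any positive factor $1+O(\delta)$, with an absolute implied constant. Different occurrences of $\theta$ may differ.

The identity $\frac12[(d+t)^{-1}-(d-t)^{-1}]=-t/(d^2-t^2)$ gives two rules. First, identical anchors of conductance $G$ at $P^+$ and $P^-$ have pair derivative $-\theta G\zeta_P$.

Second, let $\gamma$ be an integer. A *coupling of strength $\gamma$* between pairs $P$ and $Q$ consists of two linking terms of conductance $|\gamma|$. They join $P^\pm$ to $Q^\pm$ if $\gamma>0$, and $P^\pm$ to $Q^\mp$ if $\gamma<0$. There are no terms if $\gamma=0$. The pair derivative of the coupling at $P$ is

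$$-\theta\,(|\gamma|\zeta_P-\gamma\zeta_Q).\tag{4}$$

These formulas have no additive error. This matters because the signals will be far smaller than $\delta$.

**EXAMPLE 2.** The following terms square a signal. Let a pair $A$, a single variable $w$ and a pair $B$ have base positions $\xi$, $\xi+1$ and $\xi+2$, and put

$$\Sigma=\ln(w-A^+)+\ln(w-A^-)+2\ln(B^+-w)+2\ln(B^--A^+)+2\ln(B^--A^-).$$

At the base point the partial derivatives are $-2$ for $A^\pm$, $0$ for $w$, and $2$ for $B^\pm$.

Let $a$ and $b$ be the signals of $A$ and $B$. Let $t$ and $d_\pm$ be the distances of $w$ and $B^\pm$ from the midpoint of $A$, so that $d_+-d_-=2b$. The equation $\partial\Sigma/\partial w=0$ says that $2(d_+-t)=d_+-a^2/t$. When it holds,

$$\frac{\partial\Sigma}{\partial B^+}=\frac4{d_+-a^2/t},\qquad\frac{\partial\Sigma}{\partial B^-}=\frac4{d_--a^2/d_-}.$$

Since $t=1+O(\delta)$ and $d_\pm=2+O(\delta)$, it follows that

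$$\partial_B\Sigma=\frac{-4b+2a^2(1/t-1/d_-)}{(d_+-a^2/t)(d_--a^2/d_-)}=-\theta b+\theta\,\frac{a^2}4.\tag{5}$$

There is no term of first order in $a$. Whether or not the equation for $w$ holds,

$$\partial_A\Sigma=-\frac a{t^2-a^2}-\frac{2a}{d_-^2-a^2}=-\tfrac32\theta a.\tag{6}$$

A sample must specify the order of its variables, so we have to know the sign of every intermediate signal in advance. The next lemma arranges this. Squares of vectors are taken coordinatewise.

**Lemma 2** *From a straight-line program with result $Z$ one can construct in polynomial time integer matrices $M_1,\dots,M_L$, with bounded entries and the following property. Put $y_0=1$ and $y_k=\frac14M_ky_{k-1}^2$. For $k<L$, all coordinates of $y_k$ lie in $[1/2,3/2]$. The last vector $y_L$ is a scalar with the sign of $2Z-1$, and $4^{-2^L}\le|y_L|\le1/2$.*

**Proof.** Extend the program $v_0=1,v_1,v_2,\dots$ so that it ends with $2Z-1$, which is not zero. Put $\nu_t=4^{-2^t}$. We compute in turn the lists $(\nu_tv_0,\dots,\nu_tv_t)$, starting from $(1/4)$.

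Each old entry is updated by multiplying it by $\nu_tv_0$. The new entry, computed last, is a product of two old entries, or a sum or difference of two updated ones. By induction all entries are at most $1/4$ in absolute value. We form products by $ab=(a+b)^2/2-a^2/2-b^2/2$.

This gives numbers $z_1=1/4,z_2,\dots,z_{L-1}$ in $[-1/2,1/2]$. Each after the first is a sum or difference of two earlier ones, or half the square of an earlier one. The last is a positive multiple of $2Z-1$.

Let $y_k=(1,1+z_1,1-z_1,\dots,1+z_k,1-z_k)$ for $k<L$, and let $y_L=z_{L-1}$. The matrices are read off from the identities

$$z=\tfrac14[(1+z)^2-(1-z)^2],\qquad z^2/2=\tfrac14[(1+z)^2+(1-z)^2-2].$$

By induction $4^{2^k-1}y_k$ is integral, which gives the lower bound. □

We now build the function. Let $\mu\ge4$ be an integer bounding all absolute row and column sums of the $M_k$, and put $D=10\mu$. For an integer $J\ge1$ to be chosen, put $M_k=(4)$ for $-J<k\le0$. These extra steps will produce a very small signal.

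Layer $-J$ is a single pair $A_{-J}$. For $-J<k\le L$, layer $k$ has a pair $A_{k,i}$ for each row $i$ of $M_k$. For each column $j$ it has a variable $w_{k,j}$ and a pair $B_{k,j}$. We omit the second index when it has only one value.

The pairs $A_0$ and $A_L$ are called *central* and have base position $0$. The other $A$ pairs are placed at $3,6,9,\dots$, one at each position. We place $w_{k,j}$ and $B_{k,j}$ one and two units to the right of $A_{k-1,j}$. For each $k>-J$ we include:

1. the terms $\Sigma$ on $(A_{k-1,j},w_{k,j},B_{k,j})$, for each $j$;
2. a coupling of strength $D(M_k)_{ij}$ between $A_{k,i}$ and $B_{k,j}$;
3. a coupling of strength $-(M_kM_k^T)_{ii'}$ between $A_{k,i}$ and $A_{k,i'}$, for $i<i'$.

The third group will cancel the feedback through the second.

The two members of any pair have the same $I_v$, so we can give them identical anchors. Let $\gamma(P)$ be the sum of the absolute strengths of the couplings at $P$. The anchor conductances are

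$$G(B_{k,j})=D^2-\gamma(B_{k,j})-1,\qquad G(A_{k,i})=D^2+(M_kM_k^T)_{ii}-\gamma(A_{k,i})-\tfrac32,$$

except that the $3/2$ is omitted for $A_L$, and $G(A_{-J})=D^2$. Since $\gamma(P)\le D\mu+\mu^2=0.11D^2$, all these are at least $0.88D^2$. The variables $w_{k,j}$ have no anchors.

Let $\chi$ be the sum of all these terms. Then $\chi'(\xi)=0$. Let $a_k$ and $b_k$ be the vectors of signals of the $A$ and $B$ pairs of layer $k$.

**Lemma 3** *There is an absolute constant $C\ge1$ with the following property. Let $k>-J$. Suppose that the variables of layer $k$, and all variables linked to them, are within $\delta\le1/C$ of their base positions. Suppose also that $\partial\chi/\partial w_{k,j}=0$ for all $j$, and that $\partial_P\chi=0$ for all pairs $P$ of layer $k$. Then, with $q=a_{k-1}^2/4$,*

$$\|D^3a_k-M_kq\|\le CD\delta\|q\|,\qquad\|D^2b_k-q\|\le(0.01+C\delta)\|q\|.$$

**Proof.** Write $M=M_k$. By the anchor rule and (4), (5), (6), the pair equations read

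$$(S+S')\begin{pmatrix}b_k\\a_k\end{pmatrix}=\begin{pmatrix}q'\\0\end{pmatrix},\qquad S=\begin{pmatrix}D^2I&-DM^T\\-DM&D^2I+MM^T\end{pmatrix},$$

where $\|S'\|=O(\delta D^2)$ and $\|q'-q\|=O(\delta\|q\|)$. In each row of $S$, the diagonal entry exceeds the absolute sum of the others by at least $0.88D^2$. Hence $\|S^{-1}\|\le2D^{-2}$.

For small $\delta$, therefore, $(b_k,a_k)$ is within $O(\delta D^{-2}\|q\|)$ of the solution of $S(b,a)^T=(q,0)^T$. Substitution shows that this solution is

$$a=D^{-3}Mq,\qquad b=D^{-2}(I+D^{-2}M^TM)q.$$

Finally, $\|M^TM\|\le\mu^2=0.01D^2$. □

In the next theorem, $H=I-\mathrm{Diag}(\psi_{ii})^{-1}\psi''$ is the Newton–Jacobi matrix of Aragón and Eberly, and $\rho$ is the spectral radius.

**Theorem 4** *From a straight-line program with result $Z$ one can construct in polynomial time an interval censored sample without ties, whose reduced function has $r=2j$ variables and satisfies the following.*

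*(a) If $Z>0$, then $x^*$ is an interior point of $R$, and $x_j^*<1/2<x_{j+1}^*$.*

*(b) If $Z\le0$, then $\psi'(x^*)\ne0$ and $x_j^*=x_{j+1}^*=1/2$. All other inequalities defining $R$ are strict at $x^*$.*

*In both cases $\rho(H(x^*))\le1/2$. In particular, PosSLP reduces to each of (Q1), (Q2) and (Q3).*

**Proof.** *The sample.* Put $\delta=1/(100CD)$. Take the least $J\ge1$ with

$$C(2D)^L\,2^{-2^J}\le0.01\cdot4^{-2^L},\tag{7}$$

and build $\chi$. For each noncentral variable $v$, introduce a mirror variable $\bar v$ with base position $-\xi_v$. The two members of a central pair are declared mirror images of each other. Define the reflection $(\tau x)_v=-x_{\bar v}$, and put

$$\chi_1=\chi+K^{-1}\ln(N+A_{-J}^+),\qquad\psi(x)=K[\chi_1(x)+\chi_1(\tau x)].$$

The number $m$ of edges does not depend on $K$. Let $K$ be the least multiple of $4N$ with $K\ge8Nm/\delta$. Then $\psi$ has positive integer coefficients, and their sum is polynomial in the length of the program.

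Order the variables by base position. At positive positions put $P^-$ before $P^+$, and at negative positions use the mirror order. At position $0$ use the order

$$A_0^-,\quad A_L^-,\quad A_L^+,\quad A_0^+.$$

Every variable has an edge on each side, so $\psi$ is reduced and comes from a sample without ties. The two middle variables, numbered $j$ and $j+1$, are $A_L^-$ and $A_L^+$. Position $0$ corresponds to the value $1/2$.

*The critical point.* Let $\hat x$ maximize $\psi$ on $R_{\max}$, and put $u=\hat x-\xi$. The gradient of $\psi/K$ at $\xi$ has two nonzero coordinates, each at most $1/(KN)$ in absolute value. Lemma 1(a), rescaled to $[-N,N]$, gives

$$\frac{\|u\|^2}{4N^2m}\le K^{-1}[\psi'(\xi)-\psi'(\hat x)]^Tu\le\frac{2\|u\|}{KN}.\tag{8}$$

Thus $\|u\|\le\delta$.

By uniqueness $\tau\hat x=\hat x$, so both central pairs have midpoint exactly $0$. For a central pair $P$, the equation $\partial\psi/\partial P^+=0$ becomes $\partial_P\chi_1=0$. For the other variables of $\chi_1$, the partial derivatives of $\chi_1$ vanish. Hence Lemma 3 applies to every layer $k>-J$.

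*The small signal.* The pair equation at $A_{-J}$ equates a positive multiple of $a_{-J}$ with $1/[2K(N+A_{-J}^+)]$. Hence $0<a_{-J}\le\delta$. For $-J<k\le0$, Lemma 3 gives $0<a_k\le a_{k-1}^2$ and $b_k>0$. Therefore $\epsilon:=a_0$ satisfies

$$0<\epsilon\le\min(\delta,2^{-2^J}).$$

We claim that all variables of layers $1,\dots,L$ are within $\epsilon$ of their base positions. Let $V$ consist of these variables and their mirror images. For $v\in V$, the derivative $\partial\psi/\partial x_v$ vanishes at both $\xi$ and $\hat x$. Subtracting the two equations gives

$$\sum_{v'}\frac{c_{vv'}}{(\hat x_v-\hat x_{v'})(\xi_v-\xi_{v'})}\,(u_v-u_{v'})=0,$$

where $v'$ runs over the neighbors of $v$, including the two ends of $[-N,N]$. The weights are positive, so $u_v$ is a weighted average of the neighboring values.

The only neighbors outside $V$ are the ends, where $u=0$, and $A_0^\pm$, where $u=\pm\epsilon$ because the midpoint is $0$. Every variable is connected to an end. The maximum principle now proves the claim. Lemma 3 thus applies to layers $1,\dots,L$ with $\epsilon$ in place of $\delta$.

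*The computation.* Put $\lambda_0=\epsilon$, $\lambda_k=D^{-3}\lambda_{k-1}^2$ and $e_k=\|a_k/\lambda_k-y_k\|$. Then $e_0=0$. If $e_{k-1}\le0.01$, every coordinate of $q=a_{k-1}^2/4$ lies between $\lambda_{k-1}^2/17$ and $\lambda_{k-1}^2$. Lemma 3 then gives $b_k>0$ and

$$e_k\le\mu e_{k-1}+CD\epsilon.$$

By induction and (7), $e_k\le C(2D)^k\epsilon\le0.01\cdot4^{-2^L}$ for all $k\le L$.

It follows from Lemma 2 that $a_k>0$ for $k<L$, and that $a_L$ has the sign of $2Z-1$. Also $|a_L|\le\lambda_L<\epsilon$. So $\hat x$ satisfies strictly all the inequalities of $R$ except possibly the middle one, $A_L^-\le A_L^+$. If $Z>0$, that one is strict too. Then $x^*=\hat x$, which proves (a).

*The case $Z\le0$.* Now $\hat x$ violates the middle inequality. Let $\tilde x$ maximize $\psi$ on $R_{\max}$ subject to that inequality alone. It holds with equality, and $\tau\tilde x=\tilde x$, so $A_L^\pm=0$.

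We repeat the argument at $\tilde x$. Estimate (8) remains true because $\psi'(\tilde x)^T(\tilde x-\xi)\ge0$. All equations except those at $A_L^\pm$ still hold. In the maximum principle, $A_L^\pm$ now count as boundary points with $u=0$. The conclusions for the layers $k<L$ are therefore unchanged.

Since $a_L=0$, the equation at each $B$ pair of layer $L$ equates a positive multiple of its signal with a positive number. Thus $\tilde x$ satisfies all the other inequalities strictly. Hence $x^*=\tilde x\ne\hat x$, which proves (b).

*The spectral radius.* In both cases $\|x^*-\xi\|\le\delta$. At a member of a pair, the linking terms of $\chi$ have total conductance at most $0.11D^2+2$, and the anchor has at least $0.88D^2$. The corresponding row of the nonnegative matrix $H(x^*)$ therefore has sum less than $1/4$. The row of a variable $w$ has sum $1$ and involves only members of pairs.

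The vector $z$ equal to $1$ on pairs and $2$ on the remaining variables thus satisfies $Hz\le z/2$. Hence $\rho(H)\le1/2$. □

Unless PosSLP is solvable in polynomial time, then, no implementation of the convex minorant algorithm that uses polynomially many iterations and digits can always finish with the correct blocks. The same is true of every other method. Since (1) is a loglikelihood for mixture proportions, the hardness extends to that more general problem.

## 4 Network Flow Algorithm

We turn to the numerical values of the NPMLE. Consider a directed graph with $m$ arcs and no isolated vertices, together with integers $b_v$ and $k_a$ of absolute value at most $W$, where $W\ge2$. The *price problem* is to find an integer solution of

$$\text{minimize }\sum_vb_v\pi_v\quad\text{subject to}\quad\pi_j-\pi_i\le k_a\ \text{ for each arc }a=(i,j),\tag{9}$$

given that a minimum exists. By total unimodularity there is then an integer minimizer with $\|\pi\|\le mW$. Problem (9) is the linear programming dual of uncapacitated minimum cost flow, and it includes the minimum cut problem.

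The fastest result we know is Theorem 2.1 of the preprint *Maximum Flow and Minimum-Cost Flow in Near-Linear Time* (2026). It finds an optimal flow together with integer prices certifying optimality. Applied with capacities greater than $\sum|b_v|$, which an acyclic optimal flow does not saturate, it gives the following.

**Lemma 5** *The price problem can be solved in expected time $m\log^{O(1)}(mW)$.*

Only our nearly linear time bounds use this lemma. For polynomially bounded data, the earlier algorithm of Chen et al. (2022) gives time $m^{1+o(1)}$ instead.

The proof of the next theorem uses piecewise linear approximation, as in Hochbaum and Shanthikumar (1990) and Ahuja, Hochbaum and Orlin (2003). Chen et al. also treat convex costs, so this direction mainly requires recognizing (1) as a network problem.

**Theorem 6** *Let $\psi$ be reduced and $0<\varepsilon<1$. A point $x\in R$ with $\|x-x^*\|\le\varepsilon$ and $\psi(x^*)-\psi(x)\le\varepsilon$ can be found by solving $O(\log(n/\varepsilon))$ price problems. Each has $O(m\log(n/\varepsilon))$ arcs and $W=(n/\varepsilon)^{O(1)}$. With Lemma 5, the expected time is $m\log^{O(1)}(n/\varepsilon)$.*

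**Proof.** By Lemma 1(b), $x^*$ lies in $R'=\{x\in R:\Delta_ex\ge1/n\text{ for all }e\}$. Let $\varphi_e(t)=-c_e\ln t$ for $t\ge1/n$, continued by its tangent to the left. Then $\varphi_e'$ is nondecreasing and has Lipschitz constant $c_en^2$.

Take the largest $h\le\varepsilon^2/(8n^4)$ for which $1/h$ is a multiple of $n(r+1)$. The iterates will lie in $R'\cap h\mathbb Z^r$, starting from $x_j=j/(r+1)$.

Given an iterate $x$, put $t_e=\Delta_ex$. For $s\ne0$, let $\bar s$ have the sign of $s$, with $|\bar s|$ the least of $h,2h,4h,\dots$ that is at least $|s|$. Define $\hat\varphi_e$ by $\hat\varphi_e(0)=0$ and by its slope at $s$. This slope is $\varphi_e'(t_e+\bar s)$ rounded to a multiple of $h$, upward if $s>0$ and downward if $s<0$.

The function $\hat\varphi_e$ is convex and has $O(\log(1/h))$ linear pieces on $[-1,1]$. Since $|s|\le|\bar s|\le2|s|+h$, integrating the slopes gives, for $|s|\le1$,

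$$\hat\varphi_e(s)\ge\varphi_e(t_e+s)-\varphi_e(t_e),\qquad\hat\varphi_e(s/2)\le\tfrac12[\varphi_e(t_e+s)-\varphi_e(t_e)]+c_en^2h.\tag{10}$$

Let the next iterate $x'$ minimize $\sum_e\hat\varphi_e(\Delta_ex'-t_e)$ over $R'$. In the variables $\pi_j=x_j'/h$, the constraints are integer bounds on differences. Up to a constant, $h^{-2}$ times the objective is an integer linear form plus a nonnegative integer combination of terms $(\pi_j-\pi_i-k)^+$, with $k$ an integer.

Replace each such term by $\pi_v-\pi_i$, where $v$ is a new vertex subject to $\pi_v\ge\pi_i$ and $\pi_v\ge\pi_j-k$. The result is a price problem of the stated size. An integer solution, translated so that $\pi_0=0$, gives $x'$ on the grid.

Comparing $x'$ with $(x+x^*)/2$ and using (10), we get

$$\psi(x^*)-\psi(x')\le\tfrac12[\psi(x^*)-\psi(x)]+n^3h.$$

The initial gap is at most $n\ln n$. After $O(\log(n/\varepsilon))$ steps it is at most $\varepsilon^2/(2n)$, and Lemma 1(a) finishes the proof. □

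The constraints in (1) form a single chain, so one might hope for something simpler than a general flow algorithm. The next theorem shows that any method for weighted data solves the general price problem.

**Theorem 7** *A price problem with $m$ arcs can be solved by approximating one maximizer $x^*$ to within $(mW)^{-O(1)}$, for a reduced function with $O(m)$ edges and integer coefficients at most $(mW)^{O(1)}$. The additional time is $m\log^{O(1)}(mW)$.*

**Proof.** In this proof, "polynomial" means at most $(mW)^{O(1)}$. Take a variable $u_v$ for each vertex, and two variables $u_{a^-}\le u_{a^+}$ for each arc. Put

$$\Phi(u)=\tfrac12|u|^2+\Lambda\sum_vb_vu_v+\frac\Gamma2\sum_{a=(i,j)}\big[(u_{a^-}-u_j+k_a)^2+(u_{a^+}-u_i)^2\big].$$

Let $\omega$ be the minimum in (9). Some minimizer extends to a feasible $u^\circ$ at which the last sum vanishes and $|u^\circ|^2\le16m^3W^2$. Take $\Lambda=128m^3W^2$.

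Suppose $u$ is feasible and $\Phi(u)\le\Phi(u^\circ)+1$. Then $\sum b_vu_v\le\omega+1/8$. Moreover, the last term of $\Phi(u)$ is at most $\Phi(u^\circ)+1+\Lambda^2|b|^2/2$, which does not depend on $\Gamma$. Put $\kappa=1/[8m(1+\sum|b_v|)]$. A polynomial integer $\Gamma$ then ensures that $u_j-u_i\le k_a+\kappa/2$ for all arcs.

We obtain such a $u$ from an NPMLE. Give the vertices and arcs distinct base positions $1,2,\dots$, with $a^-$ preceding $a^+$ at the position of $a$. Link $a^-$ to $j$ and $a^+$ to $i$ with conductance $\Gamma$, and anchor every variable with conductance $1$. The sum $\chi$ of these terms satisfies $\chi'(\xi)=0$ and $-\chi''(\xi)=\Phi''$. With the integer vector $\beta=\Phi'(0)$, put

$$\psi(x)=K\chi(x)-\sum_l\beta_l(N+\xi_l)\ln(N+x_l),$$

where $l$ runs over all variables. If $K$ is a sufficiently large polynomial multiple of $4N$, this is a reduced function with positive integer coefficients.

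Choose a ball about $0$ of polynomial radius which contains $u^\circ$ and on whose boundary $\Phi>\Phi(u^\circ)+1$. By Taylor's formula, the convex function

$$\Phi_K(u)=\Phi(0)+K[\psi(\xi)-\psi(\xi+u/K)]$$

differs from $\Phi$ on the ball by at most a polynomial divided by $K$. Choose $K$ so that this difference is at most $1/2$ and $\xi+u^\circ/K\in R$. Then $\Phi_K>\Phi_K(u^\circ)$ on the boundary. Hence the constrained minimizer $u=K(x^*-\xi)$ of $\Phi_K$ lies in the ball, and $\Phi(u)\le\Phi(u^\circ)+1$.

An approximation of $x^*$ to inverse polynomial accuracy thus yields $\pi$ with $b^T\pi\le\omega+1/4$, violating no constraint of (9) by more than $\kappa$.

It remains to round. Let $\pi_v^t=\lfloor\pi_v+t\rfloor$, with $t$ uniform on $[0,1)$. Then $\pi^t$ is infeasible with probability at most $m\kappa$. The quantity $b^T(\pi^t-\pi)$ has mean zero and absolute value at most $\sum|b_v|$. Its conditional mean given feasibility is therefore at most $1/7$.

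So some feasible $\pi^t$ has integer value less than $\omega+1$, and is optimal. Each coordinate of $\pi^t$ jumps at most once as $t$ increases. Sorting the jumps and scanning them finds this solution. □

## 5 Exact Algorithm

We now show that secondary reductions are no harder than PosSLP. The method is Newton iteration followed by a separation bound, as Allender et al. (2009) describe for sums of square roots. The additional difficulty is that the active constraints are unknown and may be degenerate.

The separation bound follows from quantifier elimination (Basu, Pollack and Roy, 2006, Theorem 14.16). In the setting of the lemma, that theorem gives an equivalent quantifier-free formula whose polynomials have degree $2^{O(k)}$ and coefficients of $\ell\,2^{O(k)}$ bits. The number defined must be a root of one of the nonzero polynomials, and Cauchy's root bound applies.

**Lemma 8** *Suppose $y\ne0$ is the only real number satisfying an existential formula with $k\ge1$ quantified variables, whose polynomials have degree at most $2$ and integer coefficients of at most $\ell$ bits. Then $|y|\ge2^{-\ell\,2^{O(k)}}$.*

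The next lemma solves each constrained Newton step exactly. It uses the variable fixing idea of Tardos (1986), applied to quadratic programs by Granot and Skorin-Kapov (1990).

**Lemma 9** *Let $Q$ be a symmetric $d\times d$ matrix with eigenvalues in $[1,\kappa]$, where $\kappa$ is given. The minimizer of $\frac12p^TQp+q^Tp$ over $p\ge0$ can be found by a number of arithmetic operations and comparisons polynomial in $d$ and $\kappa$.*

**Proof.** The minimizer is the unique solution of $s=Qp+q$, $p\ge0$, $s\ge0$, $p^Ts=0$. If $q=0$, it is $0$. Otherwise $|p|\le|q|\le|s|+\kappa|p|$, so some coordinate of $(p,s)$ is at least $\alpha=|q|/[(\kappa+1)\sqrt d]$.

The map $p\mapsto(p-(Qp+q)/\kappa)^+$ fixes the minimizer and contracts distances by the factor $1-1/\kappa$. Starting at $0$, we obtain both $p$ and $s$ to within $\alpha/3$ in $O(\kappa\log(2\kappa d))$ steps. The largest coordinate of the approximation is then positive in the true $(p,s)$.

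If this coordinate is $s_i$, then $p_i=0$ and we delete index $i$. If it is $p_i$, then $s_i=0$ and we use that equation to eliminate $p_i$. The remaining coordinates solve a system of the same kind in dimension $d-1$. Its matrix is a principal submatrix or a Schur complement of $Q$, so its eigenvalues are again in $[1,\kappa]$. We repeat at most $d$ times. □

**Theorem 10** *For any interval censored sample of size $n$, all secondary reductions and the answers to (Q1), (Q2) and (Q3) can be found by $n^{O(1)}$ exact rational operations and comparisons. Each of the three questions is polynomial time Turing equivalent to PosSLP.*

**Proof.** Let $g$ be as in Lemma 1(b). On the ball $|p-p^*|\le1/(2n^2)$ we have $1/(2n)\le p(e)\le2$. By Lemma 1(a), the eigenvalues of $g''$ there lie in $[1/(16n^2),4n^4]$. Also $g''$ has Lipschitz constant $n^{O(1)}$ on the ball.

Given $p$ in the ball, let $p'$ minimize the second order Taylor polynomial of $g$ at $p$ over the nonnegative orthant. Lemma 9 finds $p'$ in $n^{O(1)}$ operations. The optimality conditions for $p'$ and $p^*$ give

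$$[g'(p)+g''(p)(p'-p)]^T(p^*-p')\ge0,\qquad g'(p^*)^T(p'-p^*)\ge0.$$

Adding them, we obtain

$$|p'-p^*|\le16n^2\,|g'(p^*)-g'(p)-g''(p)(p^*-p)|\le C_n|p-p^*|^2,$$

where we may take $n^2\le C_n=n^{O(1)}$.

Theorem 6, used with any deterministic polynomial time flow algorithm, supplies a starting point within $1/(2C_n)$ of $p^*$. After $k$ steps the error is at most $2^{-2^k}$. The errors in $f_e=c_e/p(e)$ are larger by at most a factor $n^{O(1)}$.

Each of the numbers $p_j^*$, $2x_j^*-1$ and $\partial\psi(x^*)/\partial x_j$ is an affine function of $(p^*,f^*)$ with bounded integer coefficients. By (2) and Lemma 8, each is either zero or at least $2^{-2^{O(n)}}$ in absolute value. Hence $O(n)$ Newton steps determine which of them vanish and the signs of the others. The threshold for comparison is obtained by repeated squaring.

By the theorem of Allender et al. quoted in section 1, the three questions reduce to PosSLP. Theorem 4 gives the converse. □

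The samples of Theorem 4 depend on exact relations among their coefficients. Our last result, in the spirit of the smoothed analysis of Spielman and Teng (2004), shows that a little noise removes the difficulty.

**Theorem 11** *Let $\psi$ be reduced and $0<\sigma,\eta\le1/2$. Replace each $c_e$ independently by a weight uniform on $[c_e,c_e+\sigma]$. The maximizer moves by at most $\sigma n^{O(1)}$. With probability at least $1-\eta$, all its nonzero masses are at least $\sigma\eta\,n^{-O(1)}$. On this event the support for the perturbed weights is found exactly, using Lemma 5, in expected time $m\log^{O(1)}(n/(\sigma\eta))$.*

**Proof.** For $w\in\prod_e[c_e,c_e+1]$, let $p^w$ minimize $n\sum p_j-\sum w_e\ln p(e)$ over $p\ge0$. This is the mass vector of the weighted NPMLE multiplied by $\sum w_e/n\in[1,2]$. It is characterized by (2) with $w$ in place of $c$. In particular $f_e^w\le n$ and $1/n\le p^w(e)\le2$.

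By Lemma 1(a), the objective has Hessian at least $I/(16n^2)$ on the segment between any two such minimizers. Adding their optimality conditions shows that $p^w$, and hence $f^w$, is Lipschitz in $w$ in the Euclidean norm. Let $\Lambda=n^{O(1)}$, with $\Lambda\ge1$, be a Lipschitz constant for both. This proves the first assertion.

Fix $j$. Let $\Psi_t(w)$ be obtained from $w$ by adding $tf_e^w$ to $w_e$ for each edge covering $j$. If $p_j^w>0$, then (2) shows that passing from $w$ to $\Psi_t(w)$ increases $p_j$ by exactly $t$, and changes neither $f$ nor the other coordinates of $p$.

Put $t_0=\sigma/(2n^2\Lambda)$ and $\Omega=\prod_e[c_e,c_e+\sigma]$. For $0\le t\le t_0$, all the maps $\Psi_t$ send $\Omega$ into one cube of side $\sigma(1+1/n)$, whose volume is at most $3\sigma^m$. They multiply distances by at least $1-1/(2n)$, and hence volumes by at least $1/2$.

Let $\Omega_j=\{w\in\Omega:0<p_j^w<\alpha\}$. The sets $\Psi_{i\alpha}(\Omega_j)$, for integers $0\le i\le t_0/\alpha$, are disjoint, because $p_j$ lies in $(i\alpha,(i+1)\alpha)$ on the $i$th set. Thus $\Omega_j$ has probability at most $6\alpha/t_0$. Take $\alpha=\eta t_0/(6n)$ and sum over $j$. With probability at least $1-\eta$, every nonzero mass is at least $\alpha/2$.

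By the Lipschitz bound, truncating the weights to $O(\log(n/\alpha))$ bits changes the masses by at most $\alpha/10$. Scale the truncated weights to integers, and use Theorem 6 to compute their masses to within $\alpha/10$. The support consists of the intervals whose computed mass exceeds $\alpha/4$. □

The support for the perturbed weights need not be that of the original sample. We do not know whether the exact support for an unweighted random sample from a smooth censoring model can be found in polynomial time with high probability.
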